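# Limits of logical preference theories that admit additive utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logical conditional preference (LCP) theories state preferences as Datalog clauses, and their recursive rules can express principles such as preferential independence. A consistent theory without recursive rules derives exactly the comparisons that hold in all its rankings. We determine when this completeness can be kept for principles that additive utilities obey.

Fix the number of features and let their domains be finite but unbounded. Take any class of rankings that contains the additive ones and is closed under renaming and deleting values. We prove that a negation-free Datalog program, with arbitrary auxiliary predicates and constraints on feature values, can decide inconsistency or dominance for the class if and only if the class contains all rankings. Otherwise, monotone circuits for inconsistency need size $2^{D^{\Omega(1)}}$ on domains of size $D$. We also prove that consistency is NP-complete for every finite set of universal laws that holds for additive utilities and entails a conditional independence. It is NEXPTIME-complete when such laws are imposed on all groupings of $n$ binary features, and also when every $n^{1-\varepsilon}$ comparisons of the ranking must agree with an additive utility.

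## 1 Introduction

In qualitative preference reasoning, a user's statements are read as partial information about a ranking of outcomes. One outcome dominates another if it is higher in every ranking that satisfies the statements. For CP-nets [BBD+04] and CP-theories [Wil04], dominance can be established by chaining statements together.

Cornelio, Loreggia and Saraswat [CLS15] unified these formalisms by writing statements as Datalog clauses and defining dominance as derivability. Their *LCP theories* also allow recursive rules, in which one preference depends on another. For instance, "my preference between main courses does not depend on the wine" becomes:

```
d(o(X,Z),o(Y,Z)) :- dom(o(X,W),o(Y,W)).
```

Here `dom` is the transitive closure of `d`. Following an example of [CC24], add two facts:

```
d(o(fish,red),o(meat,white)).   d(o(fish,white),o(meat,red)).
```

Preferring meat to fish would create a cycle, so every ranking that obeys the rule prefers fish. The program does not derive this.

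One might repair the program by adding rules or auxiliary predicates. One might also replace independence by a weaker or stronger principle. We show that all such repairs fail, as long as the principle is nontrivial and admits every user with an additive utility.

- **A dichotomy** (Theorems 1 and 2). Fix the number of features. Among the hereditary classes of rankings that contain the additive ones, only the class of all rankings has a complete negation-free Datalog program. No complexity assumption is needed.
- **Intractability** (Theorems 3 and 5). Take any finite set of laws that is valid for additive utilities and entails a conditional independence. Consistency is NP-complete, and it is NEXPTIME-complete when the laws apply to all groupings of binary features. In contrast, consistency with additive utility itself is a linear program.

Independence does not imply additivity [KPS59]. Additivity is characterized by infinitely many cancellation laws [Sco64], and finitely many universal laws do not suffice [SS58, Tit72]. Caradonna and Chambers [CC24] showed that closing data under an invariance axiom can miss consequences, and gave a complete calculus based on resolution. Echenique [Ech14] proved that testing consumption data for separability is NP-complete with nine goods. Linear programs are also known to be more powerful than monotone circuits [OP19]. Our lower bounds differ from these results in covering whole ranges of preference models at once.

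**Rest of the paper.** Section 2 fixes definitions and recalls a lifting theorem. Section 3 proves the dichotomy. Section 4 proves the complexity results, and Section 5 lists open questions.

## 2 Background

### 2.1 Rankings and laws

There are $N$ features with finite, pairwise disjoint domains. An *outcome* selects one value per feature, and a *ranking* is a strict total order $\succ$ on all outcomes. An *additive utility* assigns a rational number to each value and sets $u(s)=\sum_i u(s_i)$. A ranking induced by such a utility is *additive*. Ties in a utility can be removed by a small perturbation that preserves its strict comparisons.

A *restriction* of a ranking is obtained by deleting values. A class $\mathcal C$ of rankings is *hereditary* if it is closed under restriction and under renaming values within features.

A *database* $E$ consists of the domains and a set of comparisons $s\succ t$ with $s\ne t$. It is *$\mathcal C$-consistent* if some ranking in $\mathcal C$ contains it. In that case $s$ *dominates* $t$ if $s\succ t$ holds in all such rankings.

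A *law* is a universally quantified clause. Each variable ranges over one feature, and the atoms are equalities and comparisons of outcomes. Its *width* is the number of comparisons. A law is *sound* if every additive ranking satisfies it. The rankings that satisfy a set $\Gamma$ of laws form a hereditary class.

A *conditional independence* is the sound law
$$(x,y,z)\succ(x',y,z)\ \Rightarrow\ (x,y',z)\succ(x',y',z),$$
for a partition of the features into $X,Y,Z$ with $X$ and $Y$ nonempty. A ranking is *separable* if it satisfies all conditional independences.

### 2.2 Datalog and monotone circuits

A *program* is a negation-free Datalog program that reads the database through an input predicate `e/2`. Variables range over feature values and the program's constants. Rule bodies may use arbitrary constraints that do not depend on the input comparisons.

Fix $N$ and domains of size $D$. Grounding a program of size $z$ and unrolling its fixed point gives a monotone circuit of size $(D+z)^{O(z)}$, with one input per possible comparison (cf. [ACY95]).

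Let $F$ be an unsatisfiable set of constraints on $n$ Boolean variables. A *refutation* is a sequence of clauses ending in the empty clause, each implied by one constraint or by two earlier clauses. Let $w(F)$ be the least $w$ such that some refutation has at most $w$ literals per clause. We use the main theorem of Garg, Göös, Kamath and Sokolov, in its form for monotone circuits.

**Lifting theorem [GGKS20].** *There is a constant $\delta$ such that the following holds with $r=n^\delta$. Suppose that each $x\in[r]^n$ is assigned an accepted input of a monotone circuit, and each $y\in\{0,1\}^{n\times r}$ a rejected input. Suppose that each input wire names a constraint of $F$, and that the assignment $(y_{i,x_i})_{i\le n}$ violates this constraint whenever the wire is on for $x$ and off for $y$. Then the circuit has size $n^{\Omega(w(F))}$.*

## 3 Completeness of logical preference theories

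**Theorem 1.** *Fix $N$, and let $\mathcal C$ be a hereditary class of rankings on $N$ features that contains all additive rankings. The following are equivalent.*

1. *$\mathcal C$ contains all rankings.*
2. *Some program derives, from every $\mathcal C$-consistent database, exactly the atoms `dom(s,t)` for which $s$ dominates $t$.*
3. *Some program derives `inconsistent` from exactly the $\mathcal C$-inconsistent databases.*

*If these fail, even a program that achieves 2 or 3 only for domains of size $D$ must have size $D^{\Omega(1)}$.*

The theorem applies to additive utility itself, to any nonempty set of conditional independences, and to any sound law that fails in at least one ranking.

The assumption on additive rankings is needed. The following rule says that the first of two features takes priority:

```
d(o(X,_),o(Y,_)) :- dom(o(X,_),o(Y,_)), X \== Y.
```

A strict partial order closed under this rule extends to a ranking that obeys it: order the values of the first feature, and then the outcomes that share each value.

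We deduce Theorem 1 from a stronger statement.

**Theorem 2.** *Let $P$ be a non-additive ranking on $N$ features. Consider a monotone circuit on databases with $D$ values per feature. Suppose that it rejects every database contained in an additive ranking, and accepts every database all of whose rankings have a restriction isomorphic to $P$. Then its size is at least $2^{D^{c}}$ for large $D$, where $c>0$ depends only on $P$.*

*Proof of Theorem 1.* If 1 holds, dominance is transitive closure, which gives 2.

Given a program for 2, add the rule `inconsistent :- e(S,T), dom(T,S).` It never fires on a consistent database. If $E$ is inconsistent, take a maximal consistent $E'\subset E$ and a comparison $s\succ t$ in $E\setminus E'$. Then $t$ dominates $s$ given $E'$. By monotonicity the new rule fires on $E$. This gives 3.

If 1 fails, choose $P\notin\mathcal C$. Since $\mathcal C$ is hereditary and contains the additive rankings, Theorem 2 applies to any circuit for $\mathcal C$-inconsistency. A program of size $z$ therefore satisfies $(D+z)^{O(z)}\ge2^{D^c}$, so $z\ge D^{\Omega(1)}$. ∎

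The proof of Theorem 2 builds a database that forces a copy of $P$, although its small parts are easy to satisfy additively. The random construction follows Nešetřil and Rödl [NR78], and the width argument follows Ben-Sasson and Wigderson [BW01]. Sparse instances were used against local consistency methods in [FV98, AD22].

### 3.1 Gadgets

Let $P$ be $p_1\succ\dots\succ p_M$, and note that $M\ge2$. Take layers $V_0,\dots,V_M$ of $\nu$ outcomes each, called *anchors*. No two anchors share a value.

A *gadget* consists of a copy of the outcomes of $P$ on fresh values, together with $2M$ distinct anchors $b_j\in V_{j-1}$ and $a_j\in V_j$. Its comparisons are
$$b_j\succ p_j\succ a_j\qquad(1\le j\le M).$$
We call $a_j$ and $b_j$ *partners*. The gadget *fires* in an order of the anchors if $a_j\succ b_{j+1}$ for all $j<M$. If a ranking contains the gadget's comparisons and the gadget fires, then $p_j\succ p_{j+1}$ for all $j<M$. The ranking then has a restriction isomorphic to $P$.

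We label anchors by $-1$, $0$ or $1$. An anchor in $V_j$ with label $\lambda$ receives utility $\lambda W-j$, where $W$ is a large constant depending on $P$. A gadget is *feasible* under a labelling if its own values can be given utilities that satisfy its comparisons.

**Lemma 1.** *Suppose that two anchors of a gadget are labelled. The others can be labelled so that the gadget is feasible if either*

- *(i) the two are partners $a_j,b_j$, and the label of $a_j$ is at most that of $b_j$; or*
- *(ii) they are not partners, and one has label $0$.*

*In particular, any single label extends, and so do any two labels $0$.*

*Proof.* In case (i), let $\lambda$ be the label of $a_j$ and choose any $i\ne j$. In case (ii), let the anchor labelled $0$ belong to $p_i$, and let the other belong to $p_j$ and have label $\lambda$. Give label $\lambda$ to the unlabelled anchors of $p_j$, and label $0$ to those of $p_i$. Label all remaining anchors $a_h$ by $-1$ and $b_h$ by $1$.

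Suppose that $p_i$ and $p_j$ differ on $d$ features. Give these features cost $1/d$ and the others cost $1/N$. Let $f(p)$ be $1$ minus the total cost of the features on which $p$ differs from $p_j$. Then $f$ is additive, $f(p_j)=1$, $f(p_i)=0$, and $|f(p)|\le1-1/N$ for $p\ne p_j$.

Each of $p_i,p_j$ has a value that the other lacks. So we can fix an additive $u_0$ with $u_0(p_j)=\frac12-j$ and $u_0(p_i)=\frac12-i$. The utility $\lambda Wf+u_0$ places $p_j$ and $p_i$ between their anchors. For large $W$ it does so for every other outcome too. ∎

The *incidence graph* of a set of gadgets joins each of them to its anchors. Put $\rho=1/(12(M+1))$.

**Lemma 2.** *For large $\nu$ there is a family of $m=\lceil\nu\log^2\nu\rceil$ gadgets such that:*

- *(a) in every total order of the anchors some gadget fires;*
- *(b) in the incidence graph of any $t\le\sqrt\nu$ gadgets, the number of edges exceeds the number of nodes by at most $\rho t$.*

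*Proof.* Choose the gadgets independently, with uniformly random anchors. In a fixed order, none fires with probability $(1-2^{1-M})^m$. There are $e^{O(\nu\log\nu)}$ orders, so (a) fails with probability $o(1)$.

For (b), fix $t$ gadgets and reveal their $2Mt$ anchors in turn. Each repeats an earlier anchor with conditional probability at most $4t/\nu$. Edges minus nodes equals the number of repeats minus $t$. Hence (b) fails with probability at most
$$\sum_{1\le t\le\sqrt\nu}\binom mt2^{2Mt}\Big(\frac{4t}{\nu}\Big)^{(1+\rho)t}\le\sum_{t\ge1}\big(O(\log^2\nu)\,\nu^{-\rho/2}\big)^t=o(1).\qquad∎$$

### 3.2 The lower bound

Fix such a family. Encode each anchor's label as the difference of two bits. Let $F$ have one constraint per gadget, stating that it is feasible.

The set $F$ is unsatisfiable. Otherwise an additive ranking would contain the comparisons of all gadgets. Some gadget would fire, making $P$ additive.

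**Lemma 3.** *Let $F'\subseteq F$ be a minimal set implying a clause with at most $k$ literals. If $t=|F'|\le\sqrt\nu$, then $t\le16(M+1)k$.*

*Proof.* Mark the anchors whose bits occur in the clause. From the incidence graph of $F'$, delete the unmarked anchors of degree one, and call the result $H$.

Call a nonempty subset of $F'$ *removable* if, starting from any labelling, it can be made feasible by relabelling only unmarked anchors that lie in no other gadget of $F'$. The remaining gadgets would still imply the clause, so by minimality no subset is removable. This has three consequences.

First, every gadget has degree at least two in $H$, since any single label extends.

Second, no component of $H$ is a cycle of unmarked nodes. We could label its anchors $0$ and apply Lemma 1.

Third, a path of unmarked nodes of degree two contains at most $2M+1$ gadgets. Suppose it contains $2M+2$ consecutive gadgets, and keep the labels of the two outer anchors. Walk inward from one end. At each gadget give the next anchor label $0$ if Lemma 1 permits, and otherwise copy the current label, which case (i) then permits. Label $1$ is copied only on steps from $a_j$ to $b_j$, and label $-1$ only on steps from $b_j$ to $a_j$. Such steps move monotonically through the layers, so there are at most $M$ of them. After $M+1$ gadgets the label is therefore $0$. The same holds from the other end, so these gadgets are removable.

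Now we count. Lemma 2(b) gives $\sum_{v\in H}(\deg v-2)\le2\rho t$. All nodes of degree less than two are marked, so
$$\sum_{\deg v\ge3}(\deg v-2)\le2\rho t+2k.$$
Consider the nodes that are marked or have degree at least three. There are at most $2\rho t+3k$ of them, and their total degree is at most $6\rho t+8k$. All other nodes lie on at most $3\rho t+4k$ paths between them. Therefore
$$t\le(2M+2)(3\rho t+4k)=t/2+8(M+1)k.\qquad∎$$

*Proof of Theorem 2.* Let $k=\lfloor\sqrt\nu/(32(M+1))\rfloor$, and suppose that $F$ has a refutation with at most $k$ literals per clause. By induction, each clause is implied by at most $16(M+1)k$ constraints. Indeed, two such sets together have size at most $\sqrt\nu$, and Lemma 3 applies to a minimal subset implying the next clause. Applied with $k=0$, the lemma then says that the empty clause follows from no constraints, which is false. Hence $w(F)=\Omega(\sqrt\nu)$.

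Let $n=2(M+1)\nu$ be the number of bits, and let $r=n^\delta$. Make a copy of each anchor for every choice of pointers in $[r]$ for its two bits. Make a copy of each gadget for every choice of pointers for its $4M$ bits, attached to the corresponding anchor copies. All copies use fresh values. This needs $\nu^{O(1)}$ values, so we may take $\nu=D^{\Omega(1)}$ and leave any further values unused. In the circuit, merge the comparisons of each gadget copy into one wire, and set all other inputs to $0$.

For $x\in[r]^n$, switch on the gadget copies whose pointers agree with $x$. They form a copy of the original family. By Lemma 2(a), the circuit accepts.

For $y\in\{0,1\}^{n\times r}$, label each anchor copy using the bits of $y$ at its pointers, and switch on the feasible gadget copies. Their own values are disjoint, so one additive utility satisfies them all. The circuit rejects.

A wire that is on for $x$ and off for $y$ names a gadget that is infeasible under $(y_{i,x_i})_i$. The lifting theorem gives size $n^{\Omega(\sqrt\nu)}\ge2^{D^c}$. ∎

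## 4 Algorithmic properties

Theorem 1 leaves room for algorithms outside Datalog, such as linear programming for additive utility. We now give lower bounds for all algorithms. The following notion lets one reduction serve many sets of laws.

**Definition 1.** Let $K\ge3$. A ranking is *$K$-locally additive* if any $K$ of its comparisons hold under a common additive utility.

Such a ranking satisfies every sound law of width at most $K$, because a violated instance would also be violated by an additive ranking. In particular, it is separable.

Table 1 collects the results. In it, $\Gamma$ is any finite set of sound laws that entails a conditional independence.

| Rankings | Features | Consistency |
|---|---|---|
| satisfying $\Gamma$ | $N$ fixed, any finite domains | NP-complete |
| satisfying $\Gamma$ in all groupings | $n$ binary | NEXPTIME-complete |
| $K$-locally additive, $K\le n^{1-\varepsilon}$ | $n$ binary | NEXPTIME-complete |
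| $K$-locally additive, $K\le n/\log^3n$ | $n$ binary | NP-hard |
| $K$-locally additive, $K\ge\varepsilon n$ | $n$ binary | in EXPTIME |
| $K$-locally additive, $K>n$ | $n$ binary | polynomial (classical) |

*Table 1. Complexity of consistency, for fixed $0<\varepsilon<1$.*

### 4.1 Two tools

**Lemma 4.** *Let $\varphi$ be an additive utility and $K\ge3$. Orient every pair of distinct outcomes tied by $\varphi$. If any $K$ of these oriented pairs hold under a common additive utility, then ordering by $\varphi$ and breaking ties in this way gives a $K$-locally additive ranking.*

*Proof.* Given $K$ comparisons, let $u$ satisfy those that are tied by $\varphi$. Adding a large multiple of $\varphi$ to $u$ satisfies all $K$. In particular there is no cycle of length three, so the relation is transitive. ∎

Let $\Psi$ be a CNF with one to three literals per clause. We *stretch* it into a formula $\Phi$. Suppose that the $j$-th literal of clause $c$ has variable $v$. Let $h\ge3K$ be least such that $3$ divides $h+j$, and $h$ is even exactly when the literal is positive. Introduce a *chain* $z_{c,j,0},\dots,z_{c,j,h}$, where $z_{c,j,h}=v$ and the other variables are new. The clauses of $\Phi$ are
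$$\bigvee_jz_{c,j,0},\qquad\neg z_{c,j,i}\vee\neg z_{c,j,i+1}\ \ (i\text{ even}),\qquad z_{c,j,i}\vee z_{c,j,i+1}\ \ (i\text{ odd}).$$

A true $z_{c,j,0}$ forces its literal to be true. Conversely, a satisfying assignment of $\Psi$ extends by alternating values along each chain. So the satisfying assignments of $\Psi$ are exactly the restrictions of those of $\Phi$.

Each clause of $\Phi$ is *positive* or *negative*, according to the common sign of its literals. Two variables are *adjacent* if they share a clause. Every clique with at least two members lies in a unique clause.

Given a satisfying assignment $\alpha$ of $\Phi$, order each clause so that its first variable satisfies it. The *leader* of a clique is its first member.

**Lemma 5.** *For any set $U$ of at most $3K$ variables there are nonzero integers $\delta_a$, $a\in U$, with the following properties. We have $\delta_a>0$ exactly when $\alpha(a)$ is true. In each clique inside $U$, the leader's $|\delta_a|$ is at least four times that of every other member.*

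*Proof.* Direct each edge according to the order of its clause. The triangle of a clause is not a directed cycle. Every other cycle contains a whole chain, and so has more than $3K$ vertices. The directed graph on $U$ is therefore acyclic. Take the $|\delta_a|$ to be powers of $4$ that decrease along edges. ∎

### 4.2 Consistency with a fixed number of features

**Theorem 3.** *Let $\Gamma$ be a finite set of sound laws on $N$ features that entails a conditional independence. Deciding whether a database is contained in a ranking that satisfies $\Gamma$ is NP-complete.*

*Proof.* There are polynomially many outcomes and instances of laws, so the problem is in NP.

For hardness, let $K\ge3$ bound the widths in $\Gamma$, and stretch a 3-CNF to $\Phi$. We use one feature from $X$ and one from $Y$, and give all others a single value. The first feature has values $a^0,a^1$ for each variable $a$. The second has a value $[C,a]$ for each occurrence of $a$ in a clause $C$. For a positive clause $C$ on $a_1,\dots,a_k$, the database contains
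$$(a_j^1,[C,a_j])\succ(a_{j+1}^0,[C,a_{j+1}])\qquad(j\text{ modulo }k).$$
For a negative clause, exchange the superscripts.

Suppose that a ranking satisfies $\Gamma$ and contains the database. Make $a$ true if $(a^1,y)\succ(a^0,y)$, which by independence does not depend on $y$. A falsified clause would close its comparisons into a cycle. So $\Phi$ is satisfiable.

Conversely, let $\alpha$ satisfy $\Phi$. With generic numbers $\theta_a$ and $\theta_C$, put
$$\varphi(a^0)=\varphi(a^1)=\theta_a,\qquad\varphi([C,a])=\theta_C-\theta_a.$$
There are two kinds of tie classes. One is a pair $(b^0,[C,a]),(b^1,[C,a])$ with $b\ne a$. The other consists of the $2k$ outcomes that appear in the comparisons of a clause $C$.

Order each pair $(b^0,y),(b^1,y)$ according to $\alpha(b)$. In the class of $C$, rotate the indices so that $a_1$ is the leader. Put the two outcomes of $a_1$ first and last. Between them put the pair of $a_2$ and then the pair of $a_3$, if present. This satisfies the database.

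Any $K$ tied comparisons lie in classes whose first coordinates involve at most $3K$ variables. Apply Lemma 5 to these variables, and set
$$u(b^1)=-u(b^0)=\delta_b/2,\qquad u([C,a_1])=0,\qquad u([C,a_2])=-u([C,a_3])=|\delta_{a_1}|/4.$$
This reproduces the order of those classes. Lemma 4 gives a $K$-locally additive ranking, which satisfies $\Gamma$. ∎

### 4.3 Encoding formulas over binary features

A *succinct* CNF $\Psi$ is a circuit, of size $|\Psi|\ge m$, that maps each index in $\{0,1\}^m$ to a clause of one to three literals over variables in $\{0,1\}^m$. Satisfiability of succinct CNFs is NEXPTIME-complete [Pap94, Section 20.1].

**Theorem 4.** *There is a constant $c_0$ with the following property. Let $\Psi$ be succinct, $K\ge3$, $\ell=m+\lceil\log K\rceil$, and $n\ge c_0(|\Psi|+K\ell^2)$. In time polynomial in $n$ one can compute a database $E$ on $n$ binary features and, for any variable $v$, outcomes $s_v,t_v$, such that:*

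- *(a) in every separable ranking containing $E$, making $v$ true when $s_v\succ t_v$ satisfies $\Psi$;*
- *(b) every satisfying assignment arises in this way from a $K$-locally additive ranking containing $E$.*

We write outcomes as vectors in $\{0,1\}^n$ and work with their differences, as in [Sco64, Mac99]. Call a vector *ternary* if its entries lie in $\{-1,0,1\}$. In a separable ranking, whether $s\succ t$ depends only on $s-t$; if it holds, we call $s-t$ *positive*.

If $z$ and $z'$ are positive and $z+z'$ is ternary, then $z+z'$ is positive. Indeed, the integers $0,z'_i,z_i+z'_i$ differ pairwise by at most one. So $t,t+z',t+z+z'$ are all outcomes for some $t$, and transitivity applies.

**Circuits.** Stretch $\Psi$ to $\Phi$. Give $z_{c,j,i}$ the *sort* $i+j$ modulo $3$, taken in $\{1,2,3\}$. Original variables have sort $3$, and the variables of a clause have distinct sorts.

The *items* of sort $\sigma$ are its variables, a true constant $\top_\sigma$ and a false constant $\bot_\sigma$. Items have distinct names of a common length $\ell'=O(\ell)$. Items of different sorts are *compatible* if they are adjacent or one is a constant. A *padded clause* is a clause of $\Phi$ whose missing sorts are filled by $\bot$ if it is positive, and by $\top$ if it is negative.

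Each variable has two keys, $\mathrm{in}$ and $\mathrm{out}$. Both equal its own name, with two exceptions:

- $\mathrm{out}(z_{c,j,i})$ is the name of $z_{c,j,i+1}$, for $i<h$;
- $\mathrm{in}(z_{c,j,0})$ is the name reserved for $z_{c,j-1,1}$, with $j-1$ taken modulo $3$.

Variables $a$ of sort $\sigma$ and $b$ of sort $\sigma+1$ modulo $3$ are then adjacent exactly when $\mathrm{out}(a)=\mathrm{in}(b)$.

For each sort build a circuit $B_\sigma$ that reads a name $a$ and has the following gates:

- a *test gate*, saying that $a$ names an item of sort $\sigma$;
- gates for the bits of $1,a,\dots,a^{K-1}$ in $\mathrm{GF}(2^{\ell'})$, a field constructible in polynomial time [Sho90];
- for each key, position and bit, a *key gate* saying that $a$ is a variable whose key has that bit in that position.

Circuits $B_+$ and $B_-$ read the three names. Their test gates say that the names form a positive, respectively negative, padded clause. Inputs count as gates of the $B_\sigma$, and we put $B=B_1\cup B_2\cup B_3$. With bounded fan-in and fan-out, there are $O(|\Psi|+K\ell^2)$ gates in all.

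A *symbol* of a gate assigns bits to the gate and its predecessors, obeys the gate's operation, and gives value $1$ to the gate if it is a test gate. Two symbols *clash* if they disagree on some gate. Symbols of two key gates also clash if they set both gates to $1$ and thereby witness $\mathrm{out}(a)\ne\mathrm{in}(b)$ for consecutive sorts. Each gate has $O(1)$ symbols, and each symbol has $O(1)$ clashes.

A *filling* of a set of gates picks one symbol per gate, without clashes. Fillings of $B_\sigma$ correspond to items of sort $\sigma$. Fillings of a union of the $B_\sigma$ correspond to pairwise compatible items. For $\eta\in\{+,-\}$, fillings of $B\cup B_\eta$ correspond to padded clauses of sign $\eta$.

**Vectors.** Form a graph of *states* from three internally disjoint directed paths between states $o$ and $\omega$. Each state $q$ has a set $R(q)$ of gates, with $R(o)=\emptyset$ and $R(\omega)=B$.

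- The *short path* has three arcs, which add $B_1$, $B_2$ and $B_3$.
- For each sign $\eta$, *path $\eta$* adds the gates of $B\cup B_\eta$, one per arc. It then has $K+1$ *idle* arcs that change nothing. Finally it removes the gates of $B_\eta$, one per arc.

Consider vectors $(x,y)$, where $x$ has a coordinate for each state other than $o$, and $y$ has one for each symbol. Write $e_q$ for unit vectors, with $e_o=0$, and $\mathbf 1_w$ for the indicator of a filling $w$.

A *state vector* is $(e_q,\mathbf 1_w)$, where $q\ne o$ and $w$ fills $R(q)$. An *arc vector* of $p\to q$ is $(e_q-e_p,\pm\mathbf 1_w)$, where $w$ fills the gates that the arc adds (sign $+$) or removes (sign $-$). Let $S$ be the set of all state and arc vectors.

**Lemma 6.** *There are a rational subspace $L\supseteq S$ and an efficiently computable injective linear map $\iota:L\to\mathbb Q^n$ such that the nonzero ternary vectors of $\iota(L)$ are exactly $\pm\iota(S)$.*

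*Proof.* Define $L$ by one equation for each gate $\gamma$:
$$\sum_{s\text{ a symbol of }\gamma}y_s=\sum_{q:\,\gamma\in R(q)}x_q.$$
The states other than $o$ form a tree. Fix a proper 2-colouring of it and a linear order of its states. The coordinates of $\iota$ are those of $x$ and $y$, the sum $\sum_qx_q$, and the forms $f+g$ and $f-g$ for the following pairs:

- $f=y_s$ and $g=y_{s'}$, for clashing symbols $s,s'$;
- for each state $q$ and each colour, $f=x_q$ and $g=\sum x_p$, summed over the later states $p$ of that colour that are not adjacent to $q$.

There are $O(|\Psi|+K\ell^2)$ coordinates. Pad them with zeros to length $n$.

For integers $f$ and $g$, both $f\pm g$ lie in $\{-1,0,1\}$ exactly when $|f|+|g|\le1$. Every vector of $S$ meets these conditions, since fillings have no clashes and adjacent states have different colours.

Conversely, let $(x,y)\in L$ have a ternary image. We claim that the support of $x$ is a clique. Otherwise take the last $q$ in the support that is not adjacent to some later $p$ in the support. The support after $q$ is a clique, so $p$ is its only state of that colour. The corresponding $f$ and $g$ are then both nonzero, a contradiction.

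Since $|\sum_qx_q|\le1$, it follows that $x$ is $0$, $\pm e_q$, or $e_q-e_p$ for adjacent $p,q$. The support of $y$ has no clash, so it has at most one symbol per gate. The equations of $L$ now show that $(x,y)$ is zero or lies in $\pm S$. ∎

*Proof of Theorem 4.* Identify $L$ with $\iota(L)$. Let $\chi(a)$ be the arc vector of item $a$ on the short path. The database $E$ declares the following vectors positive, with one comparison for each:

- $\eta z$, for every arc vector $z$ of path $\eta$;
- $\chi(\top_\sigma)$ and $-\chi(\bot_\sigma)$, for every sort $\sigma$.

Choose $s_v,t_v$ with $s_v-t_v=\chi(v)$.

**(a)** Make a variable $a$ of $\Phi$ true when $\chi(a)$ is positive. Take a padded clause $(a_1,a_2,a_3)$ of sign $\eta$, and restrict its filling to the successive states of path $\eta$. This gives state vectors whose successive differences are arc vectors. By induction, $\eta$ times each of them is positive.

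At $\omega$, this says that $\eta(\chi(a_1)+\chi(a_2)+\chi(a_3))$ is positive. The partial sum $\chi(a_1)+\chi(a_2)$ is a state vector, hence ternary. So some $\eta\chi(a_\sigma)$ is positive. By the definition of $E$, the item $a_\sigma$ is not a padding constant. It therefore satisfies the clause.

**(b)** Extend the given assignment to a satisfying assignment $\alpha$ of $\Phi$. We first give a sign to each vector of $S$.

Call a vector *readable* if it is a state or arc vector of the short path, or a state vector of a long path at or after the start of its idle arcs. A readable vector encodes one to three pairwise compatible items. Its leader is the leader of the variables among them. If there are no variables, its leader is the constant of highest sort. Give the vector sign $+$ if its leader is true, and $-$ otherwise.

Give all other vectors of path $\eta$ the sign $\eta$, and give negated vectors the opposite signs. An arc vector leaving $o$ is also a state vector, and both descriptions give it the same sign. The signs agree with $E$. State vectors at the ends of idle arcs of path $\eta$ encode padded clauses, so they too have sign $\eta$.

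Now choose any $K$ vectors of $S$. We construct a linear form with the prescribed sign on each.

The readable ones encode at most $K$ items of each sort. Apply Lemma 5 to the variables among these items. Give variable $a$ the weight $64\delta_a$, and give $\top_\sigma$ and $\bot_\sigma$ the weights $4^{\sigma-1}$ and $-4^{\sigma-1}$.

The indicators of the fillings of at most $K$ items of one sort are linearly independent over $\mathbb Q$, by the standard argument of [ABI86]. A dependency with coprime integer coefficients would remain nontrivial modulo $2$. Gate values are linear functions of the indicators, so this would give a dependency among the vectors $(1,a,\dots,a^{K-1})$. The Vandermonde determinant rules this out.

Hence some linear form $\psi(y)$, supported on the symbols of $B$, maps the filling of each of these items to its weight. On every chosen readable vector, $\psi$ is a nonzero integer of the prescribed sign.

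Let $\Lambda$ exceed the sum of the absolute values of the coefficients of $\psi$. Write path $\eta$ as $q_0,\dots,q_T$. It has $K+1$ idle arcs, so some idle arc $q_k\to q_{k+1}$ has no chosen vector. Put
$$\pi(q_t)=\begin{cases}\eta\Lambda t&\text{if }t\le k,\\ \eta(t-T)/T&\text{if }t>k,\end{cases}$$
and put $\pi=0$ on the short path. The form $\sum_q\pi(q)x_q+\psi(y)$ has the prescribed sign on every chosen vector:

- On state and arc vectors of path $\eta$ up to $q_k$, the first term dominates and has sign $\eta$.
- On arc vectors after $q_{k+1}$, the form $\psi$ vanishes and the first term is $\eta/T$.
- All remaining chosen vectors are readable. On them the first term has absolute value less than one, so $\psi$ decides the sign.

Extend this form linearly to $\mathbb Q^n$. Finally, choose a linear form $\varphi$ that vanishes on $L$ and on no ternary vector outside $L$. By Lemma 6, two distinct outcomes are tied by $\varphi$ exactly when their difference lies in $\pm S$. Lemma 4 gives the required ranking. ∎

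### 4.4 Consistency and dominance with binary features

A *grouping* distributes $n$ binary features among $N$ possibly empty blocks, and treats each block as one feature.

**Theorem 5.** *Let the input be a database on $n$ binary features.*

1. *Let $\Gamma$ be a finite set of sound laws that entails a conditional independence. For the rankings that satisfy $\Gamma$ in every grouping, consistency is NEXPTIME-complete. Dominance is coNEXPTIME-complete, with hardness holding on consistent databases.*
2. *Fix $0<\varepsilon<1$, and let $K(n)\ge3$ be computable in time polynomial in $n$. For $K(n)$-locally additive rankings, consistency is NEXPTIME-complete if $K(n)\le n^{1-\varepsilon}$, and NP-hard if $K(n)\le n/\log^3n$. It is in EXPTIME if $K(n)\ge\varepsilon n$, and polynomial if $K(n)>n$. Each inequality is required only for large $n$.*

*Proof.* In both parts, a ranking can be guessed and checked in exponential time.

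For part 1, let $K\ge3$ bound the widths in $\Gamma$. The class contains all $K$-locally additive rankings. All its members are separable, because we can put any set of features in a block of $X$ and the rest in a block of $Y$. By Theorem 4, $E$ is consistent exactly when $\Psi$ is satisfiable.

For dominance, add one new variable $v$ positively to every clause, and split long clauses with auxiliary variables. The new formula is satisfiable, so its database is consistent. The outcome $s_v$ dominates $t_v$ exactly when $\Psi$ is unsatisfiable.

For the first claim of part 2, apply Theorem 4 with $n=|\Psi|^{\lceil3/\varepsilon\rceil}$ and $K=\lceil n^{1-\varepsilon}\rceil$. For the second, present an ordinary 3-CNF by a lookup circuit with $m=O(\log|\Psi|)$, and take $n=|\Psi|^2$ and $K=\lceil n/\log^3n\rceil$. In both cases the size condition holds for large inputs.

If $K>n$, Helly's theorem shows that every $K$-locally additive ranking is additive. Consistency is then a linear program.

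Finally, let $\varepsilon n\le K\le n$. List one vector from each opposite pair of nonzero ternary vectors. Call a choice of signs on a prefix of the list *admissible* if any $K$ of its signs are realized by a linear form. Admissible choices on the whole list correspond to the $K$-locally additive rankings.

Put $k=\lfloor K/2\rfloor$ and $d=k(2k+1)^{\lceil n/k\rceil}+1$, so that $d$ is polynomial in $n$. Since $\binom dk>(2k+1)^n$, any $d$ vectors contain two different $k$-subsets with equal sums. Remove their common part. No admissible choice is positive on one remainder and negative on the other.

So no $d$ vectors are shattered. By the Sauer–Shelah lemma, each prefix has at most $3^{nd}$ admissible choices. We enumerate them prefix by prefix in exponential time, and compare the final ones with the database. ∎

## 5 Conclusion and future work

Over a fixed set of features with unbounded domains, and among hereditary classes that admit additive utility, negation-free Datalog is complete only when transitivity is the sole assumption. Derivation with recursive rules remains sound for the rankings that obey them. Once the laws entail a conditional independence, no finite list of further sound laws makes consistency tractable, unless P = NP.

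Two questions remain open. Theorem 1 needs no independence assumption, but Theorem 3 does, and we do not know whether consistency is NP-hard for every finite set of sound laws that fails in some ranking. We have also not determined the exact complexity of $K$-local additivity for $K=\varepsilon n$.
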